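# Irreversibility Matters: A Note on Non-asymptotic Convergence of Local Slow Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow feature analysis can be carried out by a neural network whose feedforward synapses see only the current input and a trace of their neuron's output. The derivation of this rule assumes that the input is reversible in time, yet the rule has been reported to work without that assumption. We determine when it does. Suppose that a whitened input has $k$ features of slowness at most $\delta$, and that every feature orthogonal to them has slowness at least $\gamma$. Up to a logarithmic factor, the threshold is $\delta\asymp\gamma^2$. Below it, however irreversible the input, the subspace learned from a small random initialization converges exponentially. The limit is within angle $O(\sqrt\delta/\gamma)$ of the slow features and has slowness at most $(1+o(1))\delta/\gamma$. Polynomially many samples suffice for the online algorithm. In high dimension, no averaged trace rule improves either guarantee, even in the leading constant. Above the threshold, every such rule can remain nearly orthogonal to the slow features forever.

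## 1 Introduction

This paper concerns networks that solve *slow feature analysis* (SFA) with local synaptic updates. Given a centered stationary sequence $x_j\in\mathbb R^n$ with identity covariance, and $1\le k<n$, the problem is
$$\min_{F\in\mathbb R^{k\times n},\;FF^\top=I}\ \mathbb E\|Fx_j-Fx_{j-1}\|^2. \tag{1}$$
SFA (Wiskott and Sejnowski, 2002) formalizes the idea behind the trace rule of Földiák (1991): invariant features can be learned from temporal continuity. Whitening the input is its standard first step.

Filters are row vectors throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{sym}$ denotes the symmetric part. Set
$$C=\mathbb E[x_{j-1}x_j^\top],\quad D=\tfrac12(I-C),\quad T=I-D,\quad S=\operatorname{sym}D,\quad A=\operatorname{sym}T.$$

**Definition 1.1 (Slow Subspace).** The *slowness* of a unit filter $v$ is
$$\Delta(v)=\tfrac14\mathbb E(vx_j-vx_{j-1})^2=vSv^\top.$$
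Let $\delta_1\le\dots\le\delta_n$ be the eigenvalues of $S$. The *slow subspace* $\mathcal U$ is spanned by the first $k$ eigenvectors.

Any orthonormal basis of $\mathcal U$ solves (1). A constant feature has $\Delta=0$, and white noise has $\Delta=1/2$.

Lipshutz et al. (2020) derived a network for SFA with feedforward weights $W\in\mathbb R^{k\times n}$, lateral weights $M\succ0$, and filters $F=M^{-1}W$. Its exact update requires each feedforward synapse to remember the previous input. For reversible inputs this memory can be dropped (Lipshutz et al., 2023, Section 6.2). After rescaling the weights and the step size, the resulting rule is
$$\begin{aligned}
y_j&=F_jx_j,\qquad \bar y_j=\tfrac12(y_j+y_{j-1}),\\
W_{j+1}&=W_j+\eta\,(\bar y_j-W_jx_j)x_j^\top,\\
M_{j+1}&=M_j+\tfrac{\eta}{2\tau}(\bar y_j\bar y_j^\top-M_j).
\end{aligned}\tag{2}$$
Here $\tau>0$ sets the ratio of the learning rates, and we take $y_{-1}=F_0x_{-1}$. The averaged dynamics are
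$$\dot W=FT-W,\qquad 2\tau\dot M=FAF^\top-M. \tag{3}$$
Solutions exist for all $t\ge0$, because $M(t)\succeq e^{-t/(2\tau)}M(0)$.

For reversible inputs $T=A$, and (3) is the gradient descent-ascent flow of similarity matching. Its linear stability was analyzed by Pehlevan et al. (2018). Global convergence was studied by Centorrino et al. (2025) for $\tau\to0$, and by Lipshutz and Lipshutz (2026) for $\tau=1/2$.

Sensory streams, however, have a direction in time. Sprekeler et al. (2007) noted that temporally asymmetric Hebbian rules then acquire a rotational component. Lipshutz et al. (2023) report that rule (2) nonetheless extracts slow signals in experiments. To our knowledge, two questions have remained unanswered.

- **Convergence without reversibility.** When $T\ne A$, the potentials used in the analyses above need not decrease, and the weights need not settle. Oja's flow has been analyzed for nonsymmetric matrices (Tsuzuki and Ohki, 2025), but there the learned subspace follows a linear equation. The factor $M^{-1}$ removes that structure from (3).
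- **The price of locality.** If the network loses accuracy, can a longer trace, a nonlinearity, or a larger circuit recover it?

We answer both in terms of $\delta=\delta_k$ and $\gamma=\delta_{k+1}$.

- **Separated case: slow features are nearly reversible.** If $\delta$ is small compared with $\gamma^2$ and with $1/\log(n/\gamma)$, the learned subspace converges exponentially to an invariant subspace of $C$ near $\mathcal U$. We place no restriction on $C-C^\top$. We also bound the sample complexity of (2), and give a qualitative theorem for every $\tau$ and general initializations.
- **General case: no trace rule does better.** On an explicit Gaussian Markov input, the accuracy of this network is optimal among all averaged rules without presynaptic memory. When $\delta\gg\gamma^2$ all of them fail, even if $\gamma/\delta$ is arbitrarily large. We also show that the network can fail if the input is not whitened.

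Section 2 gives the convergence results, and Section 3 the lower bounds. Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Separated Case: Non-asymptotic Convergence

We first identify the subspace that the network learns, and then show that it gets there.

**Assumption 2.1 (Slowness Gap).** We have $\delta_k\le\delta<\gamma\le\delta_{k+1}$, with $\gamma<1$.

Write $\Theta$ for the largest principal angle between two subspaces, $\mathcal F$ for the row space of $F$, and
$$r=\frac{\sqrt\delta}{\gamma},\qquad \rho=\frac{\sqrt{\delta(1-\gamma)}}{\gamma}.$$
The constants in $O(\cdot)$ are absolute.

The Cauchy–Schwarz inequality gives $\|C\|\le1$. Expanding $CC^\top=I-4S+4DD^\top$, and likewise $C^\top C$, yields
$$DD^\top\preceq S,\qquad D^\top D\preceq S. \tag{4}$$
Liang and Stokes (2019) use this kind of expansion to bound the singular values of a descent-ascent step. Here the singular values are already bounded, so the expansion constrains $D$ instead. On $\mathcal U$, both $D$ and $D^\top$ have norm at most $\sqrt\delta$, whatever the fast features do.

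**Lemma 1 (Limit Subspace).** *Suppose Assumption 2.1 holds with $r\le1/10$. Let $\mathcal V$ be the subspace with $\mathcal VD\subseteq\mathcal V$ that belongs to the $k$ eigenvalues of $D$ of smallest real part. Then $\mathcal V$ is well defined, and*
$$\tan\Theta(\mathcal V,\mathcal U)\le(1+2r)\rho,\qquad \max_{v\in\mathcal V,\ \|v\|=1}\Delta(v)\le(1+4r)\frac{\delta}{\gamma}. \tag{5}$$

For reversible inputs, $\mathcal V=\mathcal U$.

### 2.1 Small Random Initialization

**Theorem 1 (Exponential Convergence: Averaged Dynamics).** *There is an absolute constant $c>0$ with the following property. Let $\tau=1/2$ and $p\in(0,1)$. Suppose Assumption 2.1 holds, and that*
$$\ell\ge\frac1c\log\frac{10n^2}{p\gamma},\qquad \delta\le c\min\Big\{\gamma^2,\frac1\ell\Big\}.$$
*Start (3) from $M(0)=I$ and $W(0)=e^{-\ell/\gamma}Z$, where $Z$ has independent standard Gaussian entries. With probability at least $1-p$, for every $t\ge t_0:=\log(2\ell/\gamma)$, the matrix $F(t)$ has rank $k$ and*
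$$\sin\Theta(\mathcal F(t),\mathcal V)\le\epsilon(t):=e^{-\ell/5-\gamma(t-t_0)/16},$$
$$\|F(t)F(t)^\top-I\|=O\big(\sqrt\delta+\epsilon(t)+e^{-(t-t_0)/8}\big).$$

**Remark 1.** Convergence of the weights themselves cannot be expected. An equilibrium satisfies $WT=MW$, so $T$ has real spectrum on its row space. If the slow features oscillate, $T$ has non-real eigenvalues on $\mathcal V$, and no equilibrium has row space $\mathcal V$.

**Remark 2.** A small initialization makes the first phase a power iteration, as in Stöger and Soltanolkotabi (2021). The difficulty comes afterwards, when directions saturate at different times and $W$ is badly conditioned. For symmetric $T$, Lipshutz and Lipshutz (2026) use the exact decay of $WW^\top-M^2$. That identity fails here. We measure the same defect relative to the weights, and show in (12) that the irreversible perturbation enters only through its square.

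### 2.2 Online Updates

Let $Q_j$ be the outer product of the stacked vector $(x_{j-1},x_j)$ with itself.

**Theorem 2 (Sample Complexity: Online Rule).** *Suppose $\|x_j\|\le B$ almost surely, and*
$$\mathbb E\Big\|\sum_{j=0}^{q-1}(Q_j-\mathbb EQ_j)\Big\|_F\le\nu\sqrt q\qquad\text{for all }q\ge1.$$
*Let $\varepsilon\in(0,1)$. Take the setting and initialization of Theorem 1 with $\ell=c^{-1}\log(10n^2/(p\gamma\varepsilon))$. There is*
$$\eta_0\ge 1/\operatorname{poly}(n,1/p,1/\gamma,1/\varepsilon,B,\nu)$$
*such that, for every $\eta\le\eta_0$, there is a deterministic $j_*=O(\ell/\eta)$ at which rule (2) satisfies, with probability at least $1-2p$,*
$$\sin\Theta(\mathcal F_{j_*},\mathcal V)\le\varepsilon,\qquad \|F_{j_*}F_{j_*}^\top-I\|=O(\sqrt\delta+\varepsilon).$$

The condition on $Q_j$ holds whenever its autocovariances are absolutely summable. We have not optimized $c$ or the degree of the polynomial.

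### 2.3 General Learning Rates and Initializations

For sufficiently slow features, neither equal learning rates nor a small initialization is needed. Let the columns of $U_0\in\mathbb R^{n\times k}$ be an orthonormal basis of $\mathcal U$.

**Theorem 3 (Exponential Convergence: Every Ratio).** *Fix $n,k,\gamma$, any $\tau>0$, and any $b<\infty$. There is $\delta_0>0$ such that the following holds under Assumption 2.1 with $\delta\le\delta_0$. If $W(0)$, $(W(0)U_0)^{-1}$, $M(0)$ and $M(0)^{-1}$ all have norm at most $b$, then $F(t)$ eventually has rank $k$, and*
$$\limsup_{t\to\infty}\ \frac1t\log\sin\Theta(\mathcal F(t),\mathcal V)\le-\frac\gamma4.$$

In particular, when $\delta=0$ the network finds $\mathcal U$ from almost every initialization, for every $\tau$. The proof uses a Lyapunov function whose derivative does not involve $C-C^\top$.

## 3 General Case: Limits of Trace Rules

The guarantee (5) loses a factor $1/\gamma$ in slowness. We now show that this loss is forced by the absence of presynaptic memory.

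### 3.1 A Matching Lower Bound

**Definition 3.1 (Averaged Trace Rule).** An averaged trace rule with $m$ neurons produces matrices $W^{(i)}\in\mathbb R^{m\times n}$ by
$$W^{(i+1)}=\Gamma_iW^{(i)}+\mathbb E\big[g_i(W^{(i)}x_0,W^{(i)}x_{-1},\dots)\,x_0^\top\big].$$
The expectation is over the input, with the weights held fixed. The matrices $\Gamma_i$ and the square-integrable $\mathbb R^m$-valued functions $g_i$ are arbitrary. They may depend on all earlier weights, and even on the law of the input.

The definition allows nonlinear neurons, arbitrary recurrent circuits, and output traces of any length. It includes the Euler steps of (3).

**Theorem 4 (Lower Bound for Trace Rules).** *Let $0<\delta<\gamma<1$ and $n\ge2k$. There is a whitened Gaussian Markov input satisfying Assumption 2.1 with the following property. Let $W^{(0)}$ have a law invariant under rotations of $\mathbb R^n$, and let $\lambda\in(0,1)$. With probability at least $1-mk/(\lambda^2(n-k))$, every averaged trace rule satisfies*
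$$\operatorname{dist}(v,\mathcal U)^2\ge(1-\lambda^2)\frac{\rho^2}{1+\rho^2},\qquad \Delta(v)\ge(1-\lambda)\min\Big\{\frac\delta\gamma,\gamma\Big\}$$
*for every $i$ and every unit vector $v$ in the row space of $W^{(i)}$.*

The proof confines all the weights to one fixed subspace, so the result also holds for continuous-time limits such as (3). The obstruction is that a trace rule can multiply filters by $C$ but not by $C^\top$. A related obstruction in operator learning is studied by Boullé et al. (2024).

**Remark 3.** Suppose $n/(mk)\to\infty$. As $r\to0$, Theorem 4 matches both bounds in (5), including their leading constants. As $r\to\infty$, every learned filter becomes orthogonal to $\mathcal U$. This happens, for example, when $\delta=\gamma^{3/2}$ and $\gamma\to0$, although $\gamma/\delta$ then diverges.

Restoring one step of presynaptic memory replaces $T$ by $A$ in (3). On the same inputs, that network converges to $\mathcal U$ exactly, for $\tau=1/2$ and almost every initialization (Lipshutz and Lipshutz, 2026, Theorem 1).

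### 3.2 Unwhitened Inputs

Rule (2) is also defined when the covariance $C_0=\mathbb E[x_jx_j^\top]$ is not the identity. Its average is (3) with $T=(C_0+C)/2$ and $A=\operatorname{sym}T$, and with the decay term $W$ replaced by $WC_0$. Slowness is then measured on features of unit variance. Theorem 3 does not extend to this setting.

**Theorem 5 (Failure without Whitening).** *Let $n=4$ and $k=1$. For all sufficiently small $\delta>0$, there is a Gaussian input with $\delta_1=\delta$ and $\delta_2\ge1/3$ on which the averaged network has, for every $\tau>0$, an exponentially stable equilibrium whose output is white noise. The covariance $C_0\succ0$ does not depend on $\delta$.*

## 4 Conclusions and Future Work

For whitened inputs, the ratio $\sqrt\delta/\gamma$ governs whether a trace rule can learn slow features without reversibility. When it is small, the network of Lipshutz et al. succeeds and has asymptotically optimal accuracy in its class. When it is large, every averaged trace rule can fail.

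Some gaps remain. The sharp dependence on $\gamma$ is proved for $\tau=1/2$ and a small initialization, with the side condition $\delta\le c/\ell$. Theorem 3 drops the first two restrictions, but its threshold $\delta_0$ is not explicit. Finally, Theorem 4 concerns averaged updates, so it leaves open what a rule could gain by deliberately exploiting sampling noise.

## A Technical Proofs

We use throughout that $\|D\|,\|T\|\le1$ and $0\preceq A\preceq I$.

### Proof of Lemma 1

Work in an eigenbasis of $S$, and split $D$ into blocks of sizes $k$ and $n-k$. Then $D_{21}=-D_{12}^\top$. Also $\operatorname{sym}D_{22}\succeq\gamma I$, so $\|D_{22}^{-1}\|\le1/\gamma$. By (4), $\|D_{11}\|\le\sqrt\delta$.

Apply (4) to the row $(u,zD_{22}^{-1})$, where $\|u\|=1$. This gives
$$\|uD_{12}+z\|^2\le\delta+\|z\|^2/\gamma.$$
The choice $z=\frac{\gamma}{1-\gamma}uD_{12}$ yields $\|D_{12}\|\le\sqrt{\delta(1-\gamma)}=\gamma\rho$.

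We construct $\mathcal V$ by the fixed-point method of Stewart (1973). The row space of $[I,P]$ is invariant exactly when
$$P=(D_{11}P+PD_{21}P-D_{12})D_{22}^{-1}.$$
On the ball $\|P\|\le2r$, the right side has norm at most $r(1+2r+4r^2)\le2r$. Its Lipschitz constant is at most $r(1+4r)<1$. Hence a fixed point $P$ exists. Let $\mathcal V$ be the corresponding row space.

Since $\|P\|\le\|PD_{22}\|/\gamma$, the fixed-point equation gives $\|PD_{22}\|\le\gamma\rho+1.2r\|PD_{22}\|$. Therefore
$$\|PD_{22}\|\le(1+1.5r)\gamma\rho,\qquad \tan\Theta(\mathcal V,\mathcal U)=\|P\|\le(1+1.5r)\rho.$$
A unit vector $v=u[I,P]$ has $\|u\|\le1$, so
$$\Delta(v)\le\delta+\|PD_{22}\|\,\|P\|\le\delta+(1+4r)\frac{\delta(1-\gamma)}\gamma\le(1+4r)\frac\delta\gamma.$$

Orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$ are given by the rows of
$$V=(I+PP^\top)^{-1/2}[I,P],\qquad V_\perp=(I+P^\top P)^{-1/2}[-P^\top,I].$$
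Put $D_s=VDV^\top$ and $D_f=V_\perp DV_\perp^\top$. From $[I,P]D=(D_{11}+PD_{21})[I,P]$, the bound on $\Delta$, and the form of $V_\perp$, respectively,
$$\|D_s\|\le\kappa:=2\sqrt\delta,\qquad \operatorname{sym}D_s\preceq\frac{2\delta}\gamma I,\qquad \operatorname{sym}D_f\succeq\frac\gamma2I. \tag{6}$$
In this basis $D$ is block triangular with diagonal blocks $D_s$ and $D_f$. Since $2\delta/\gamma<\gamma/2$, the subspace $\mathcal V$ is the claimed spectral subspace. ∎

### Coordinates for Theorems 1 and 3

The same construction for $D^\top$ gives $\|\tilde P\|\le2r$ such that the column space of $\tilde U=[I,\tilde P]^\top$ is invariant under $D$. Set
$$U=\tilde U(V\tilde U)^{-1},\qquad R=V_\perp U,\qquad J=V_\perp-RV.$$
Then $VU=I$, $DU=UD_s$ and $DV_\perp^\top=V_\perp^\top D_f$. Moreover,
$$\|R\|\le\frac{4r\sqrt{1+4r^2}}{1-4r^2}\le\frac12,\qquad U^\top U=I+R^\top R,\qquad \|J\|^2\le\frac54.$$

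Let $G=WU$. Whenever $G$ is invertible, define
$$X=G^{-1}WV_\perp^\top,\qquad H=G^{-1}M^{-1}G,\qquad A_X=(V+XJ)A(V+XJ)^\top.$$
Then $W=G(V+XJ)$, and (3) implies
$$\dot X=-H(XD_f-D_sX). \tag{7}$$
If $\|X\|\le1$, we have
$$\begin{gathered}
\sin\Theta(\mathcal F,\mathcal V)\le2\|X\|,\qquad \|A_X-I\|\le\kappa+4\|X\|,\\
\|(V+XJ)(V+XJ)^\top-I\|\le4\|X\|.
\end{gathered}\tag{8}$$
The first bound holds because $V+XJ=(I-XR)V+XV_\perp$. The others follow by expansion.

### Proof of Theorem 1

Take $c$ sufficiently small, and put $a=c\ell$ and $\sigma=e^{-\ell/\gamma}$. Thus $e^a\ge10n^2/(p\gamma)\ge40$.

Replace $(W,M)$ by $e^t(W,M)$, and use the time $\theta=e^t-1$. This leaves $F$ and $X$ unchanged. With primes denoting derivatives in $\theta$, the system becomes
$$W'=FT,\qquad M'=FAF^\top,\qquad M(0)=I. \tag{9}$$
In particular, $M\succeq I$. Equation (7) holds in the new variables and the new time.

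With probability at least $1-p$,
$$\|Z\|_F\le e^a,\qquad \sigma_{\min}(ZU)\ge e^{-a}.$$
The first event fails with probability at most $kne^{-2a}\le p/2$. For the second, $U^\top U\succeq I$ reduces the claim to a standard $k\times k$ Gaussian matrix. If its least singular value is below $e^{-a}$, some row is within $\sqrt k\,e^{-a}$ of the span of the others. This has probability at most $k^{3/2}e^{-a}\le p/2$. We work on both events from now on.

**Step 1: the linear phase.** Let
$$\theta_{\rm I}=\ell/\gamma-10a,\qquad \omega(\theta)=\min\{1,e^{\theta-\theta_{\rm I}}\}.$$
On $[0,\theta_{\rm I}]$, equation (9) gives
$$\|W\|_F\le e^{-9a}\omega,\qquad \|M^{-1}-I\|\le\|M-I\|\le\tfrac12e^{-18a}\omega^2.$$
The matrix $\tilde W=We^{-\theta T}$ satisfies $\tilde W'=(M^{-1}-I)\tilde WT$. By Grönwall's inequality, $\|\tilde W-W(0)\|_F\le\sigma e^{-17a}$. Hence
$$\sigma_{\min}(\tilde WU)\ge\sigma e^{-2a},\qquad \|\tilde W\|_F\le\sigma e^{2a}.$$
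Now $G=\tilde WUe^{\theta(I-D_s)}$ and $WV_\perp^\top=\tilde WV_\perp^\top e^{\theta(I-D_f)}$. Using (6) and $2\delta\theta_{\rm I}/\gamma\le2a$, we obtain
$$\sigma_{\min}(G(\theta_{\rm I}))\ge e^{-14a},\qquad \|X(\theta_{\rm I})\|_F\le e^{11a-\ell/2}. \tag{10}$$

Because $W(A-T)W^\top$ is antisymmetric,
$$(M^2-WW^\top)'=2\operatorname{sym}\big[(M^{-1}-I)W(A-T)W^\top\big].$$
Integrating shows that at $\theta_{\rm I}$,
$$\|M^2-I-WW^\top\|\le\|W(0)\|^2+\tfrac14e^{-36a}\le e^{-36a}.$$
Define the symmetric matrix $\Sigma$ and the scalar $\xi$ by
$$M^2=I+G\Sigma G^\top,\qquad \xi=\|\Sigma-I\|.$$
By (8) and (10), $\xi(\theta_{\rm I})\le e^{-8a}+4\|X(\theta_{\rm I})\|\le1/40$.

**Step 2: differential inequalities.** Let $\bar\kappa=2\sqrt{c\min\{\gamma^2,1/\ell\}}$. Then
$$\kappa\le\bar\kappa\le2\sqrt c\,\gamma,\qquad \bar\kappa^2a\le4c^2,\qquad \bar\kappa\ge e^{-a}/\ell.$$
The last bound uses $c\ge1/\ell$ and $\gamma\ge e^{-a}$. Consider the maximal interval starting at $\theta_{\rm I}$ on which
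$$G\text{ is invertible},\qquad \xi\le1/10,\qquad \|X\|_F\le\bar\kappa. \tag{11}$$
The estimates below hold on this interval, and will show that it is unbounded.

Put $\tilde G=G\Sigma^{1/2}$. Since $M=(I+\tilde G\tilde G^\top)^{1/2}$,
$$Y:=H\Sigma=\Sigma^{1/2}(I+\tilde G^\top\tilde G)^{-1/2}\Sigma^{1/2}.$$
Thus $Y$ is symmetric positive definite. Its ordered eigenvalues are between $0.9$ and $1.1$ times those of $M^{-1}$.

From (9), $G'=GH(I-D_s)$ and $(M^2)'=2G\operatorname{sym}(HA_X)G^\top$. Differentiating the definition of $\Sigma$ gives
$$\Sigma'=2\operatorname{sym}\big[Y(\Sigma^{-1}-I+\Phi)\big],\qquad \Phi=\Sigma^{-1}(A_X-I+D_s\Sigma).$$
By (6) and (8), $\|\Phi\|\le5(\kappa+\|X\|)$.

Ordered eigenvalues are locally Lipschitz in $\theta$. At almost every $\theta$, there is a unit column eigenvector $q$ of $\Sigma$, with eigenvalue $1+\zeta$ and $|\zeta|=\xi$, such that
$$(\xi^2)'=2\zeta\,q^\top\Sigma'q=-\frac{4\zeta^2}{1+\zeta}\,q^\top Yq+4\zeta\,q^\top Y\Phi q.$$
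The Cauchy–Schwarz inequality in the inner product of $Y$ bounds the last term by $2\xi^2q^\top Yq+2\|Y\|\|\Phi\|^2$. Therefore
$$(\xi^2)'\le-\lambda_{\min}(Y)\,\xi^2+50\|Y\|(\kappa+\|X\|)^2. \tag{12}$$

Next, let $\mu$ be an eigenvalue of $M$ with unit eigenvector $q$. Then
$$q^\top M'q=\frac{q^\top GA_XG^\top q}{\mu^2},\qquad \mu^2-1=q^\top G\Sigma G^\top q.$$
Since $\frac12\Sigma\preceq A_X\preceq2\Sigma$, every ordered eigenvalue satisfies, almost everywhere,
$$\tfrac12(1-\mu^{-2})\le\mu'\le2. \tag{13}$$

**Step 3: saturation.** At $\theta_{\rm I}$, every eigenvalue of $M$ has $\mu\le2$, and $\mu^2-1\ge0.9e^{-28a}$ by (10). While $\mu^2\le2$, inequality (13) gives $(\mu^2-1)'\ge(\mu^2-1)/\sqrt2$. Hence $\mu^2\ge2$ by time $\theta_{\rm I}+50a$, and $\mu'\ge1/4$ afterwards. Setting $\theta_{\rm II}=\theta_{\rm I}+100a$, we obtain
$$\tfrac18(\theta-\theta_{\rm I})I\preceq M\preceq3(\theta-\theta_{\rm I})I\qquad\text{for }\theta\ge\theta_{\rm II}. \tag{14}$$

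On $[\theta_{\rm I},\theta_{\rm II}]$ we have $\|Y\|\le1.1$ and $\|H\|\le11/9$. By (7), $\|X\|_F$ grows at exponential rate at most $2$. Together with (10) and (12), this gives, throughout that interval,
$$\|X\|_F\le e^{211a-\ell/2}\le e^{-\ell/4},\qquad \xi^2\le\tfrac1{1600}+22000\,\bar\kappa^2a\le\tfrac1{400}.$$

**Step 4: contraction.** For $\theta\ge\theta_{\rm II}$, use the time $s=\log\frac{\theta-\theta_{\rm I}}{100a}$. By (14), the eigenvalues of $(\theta-\theta_{\rm I})Y$ lie in $[1/4,9]$. Then (12) becomes
$$\frac{d\xi^2}{ds}\le-\frac{\xi^2}4+450(\kappa+\|X\|)^2. \tag{15}$$
It follows that $\xi\le e^{-s/8}/20+85\bar\kappa$.

In (7), write $H=Y+Y(\Sigma^{-1}-I)$. The matrix $X^\top YX$ is positive semidefinite, so (6) gives
$$\operatorname{Tr}(X^\top YXD_f)\ge\tfrac\gamma2\lambda_{\min}(Y)\|X\|_F^2.$$
Consequently,
$$\frac d{ds}\|X\|_F\le\Big(-\frac\gamma8+10(\xi+\kappa)\Big)\|X\|_F.$$
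For small $c$ we have $860\bar\kappa\le\gamma/16$. Integration yields
$$\|X\|_F\le e^{4-\ell/4-\gamma s/16}. \tag{16}$$

Steps 3 and 4 improve (11) to $\xi\le1/15$ and $\|X\|_F\le\bar\kappa/2$. Also $GG^\top\succeq(M^2-I)/1.1$, and $\lambda_{\min}(M)>1$ is nondecreasing, so $G$ cannot become singular. By continuity, (11) holds for all $\theta\ge\theta_{\rm I}$.

Since $1+\theta_{\rm II}\le2\ell/\gamma$, we have $s\ge t-t_0$ for $t\ge t_0$. The angle bound follows from (8) and (16). Finally, compare $FF^\top$ with $I-M^{-2}=M^{-1}G\Sigma G^\top M^{-1}$ to get
$$\|FF^\top-I\|\le\tfrac{10}9(\xi+4\|X\|)+\|M^{-2}\|. \tag{17}$$
Substituting (16) into (15) gives $\xi=O(\kappa+\epsilon(t)+e^{-s/8})$. By (14), $\|M^{-2}\|\le e^{-2s}/100$. This proves the second claim. ∎

### Proof of Theorem 2

Keep the notation and the event of the preceding proof. Let $z(\theta)$ be the solution of (9), and let $\Psi(z)=(FT,FAF^\top)$ be its vector field. For a pair of matrices, $|\cdot|$ denotes the sum of their Frobenius norms. Define
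$$z_j=(1-\eta)^{-j}(W_j,M_j),\quad \theta_j=(1-\eta)^{-j}-1,\quad h_j=\theta_{j+1}-\theta_j,\quad \omega_j=\omega(\theta_j).$$
Let $j_*$ be the first index with $\log(1+\theta_j)\ge t_0+8a$. Then $j_*=O(a/\eta)$ and $\theta_{j_*}=e^{O(a)}$. For small enough $\eta_0$, we have $\eta\le h_j\le\eta e^{O(a)}\le1$ up to this index. Rule (2) reads exactly
$$z_{j+1}=z_j+h_j\big(\bar y_jx_j^\top+W_j(I-x_jx_j^\top),\ \bar y_j\bar y_j^\top\big). \tag{18}$$

**Stability.** Consider the convex set of pairs whose second component is at least $I$ and which lie within $\omega_j/2$ of $z(\theta_j)$. We show by induction that $z_j$ lies in this set. For any two pairs,
$$\tilde F-F=\tilde M^{-1}\big[(\tilde W-W)-(\tilde M-M)F\big]. \tag{19}$$
Along the solution, $\|F\|\le2\omega$ and $\|M\|=O(1+\theta)$. Hence $\|F\|=O(\omega_j)$ on this set.

By (19), the Lipschitz constant $L_j$ of $\Psi$ on the set is at most $1+O(\omega_j)$. It is also $O(1/\lambda_{\min}(M(\theta_j)))$. Use the first bound before $\theta_{\rm I}$ and the second, together with (14), afterwards. For $i<j\le j_*$, this gives
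$$\sum_{i<l<j}h_lL_l\le\log(\omega_j/\omega_i)+O(a). \tag{20}$$

**Noise.** Note that $B^2\ge n$. Under the induction hypothesis, $F_j$ and the unscaled $W_j$ have norm $O(\omega_j)$, and each changes by $O(h_j\omega_jB^2)$ in one step. Replacing $y_{j-1}$ by $F_jx_{j-1}$ in (18) therefore costs $O(h_j^2\omega_jB^4)$. The Euler error of (9) obeys the same bound.

After this replacement, the update is affine in $Q_j$. Thus $e_j=z_j-z(\theta_j)$ satisfies
$$e_{j+1}=e_j+h_j\big[\Psi(z_j)-\Psi(z(\theta_j))\big]+h_j\mathcal L_j(Q_j-\mathbb EQ_j)+O(h_j^2\omega_jB^4),$$
where the linear maps $\mathcal L_j$ obey
$$\|\mathcal L_j\|=O(\omega_j),\qquad \|h_{j+1}\mathcal L_{j+1}-h_j\mathcal L_j\|=O(h_j^2\omega_jB^2).$$
Let $\mathcal D=\max_{j\le j_*}\|\sum_{i<j}(Q_i-\mathbb EQ_i)\|_F$. Summation by parts and the monotonicity of $\omega$ give
$$|e_j|\le\chi\omega_j+\sum_{i<j}h_iL_i|e_i|,\qquad \chi=\eta e^{O(a)}(B^2\mathcal D+B^4).$$
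The discrete Grönwall inequality and (20) yield $|e_j|\le e^{O(a)}\chi\omega_j$.

Splitting the sums into blocks of length $\lceil j_*^{2/3}\rceil$ shows that $\mathbb E\mathcal D=O((\nu+B^2)j_*^{2/3})$. Apply Markov's inequality, with $1/p\le e^a$. Outside an event of probability $p$,
$$|e_j|\le\eta^{1/3}e^{O(a)}B^2(\nu+B^2)\,\omega_j\le e^{-a}\omega_j,$$
provided that $\eta\le\eta_0=[e^{O(a)}B^2(\nu+B^2)]^{-3}$. This closes the induction.

By (19), $\|F_{j_*}-F(\theta_{j_*})\|\le2e^{-a}$. By (17), $\sigma_{\min}(F(\theta_{j_*}))\ge1/2$. Theorem 1 now gives both claims, because $e^{-a}\le\varepsilon/40$. ∎

### Proof of Theorem 3

Use an eigenbasis of $S$, and write $W=[W_s,W_f]$, where $W_s$ is $k\times k$.

**Step 1: $\delta=0$.** By (4), $D=\operatorname{diag}(0,D_{22})$. Define
$$L(W,M)=\tfrac12\|W\|_F^2-\log|\det W_s|+2\tau\operatorname{Tr}\big(\tfrac13M^3-\tfrac12M^2\big).$$
Put $N=FAF^\top$, so that $WAW^\top=MNM$. The antisymmetric part of $T$ contributes nothing to $\operatorname{Tr}(M^{-1}WTW^\top)$. Using $I=A+S$, the three terms of $L$ have derivatives
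$$\operatorname{Tr}\big((M-M^2)N\big)-\operatorname{Tr}(WSW^\top),\qquad \operatorname{Tr}(I-M^{-1}),\qquad \operatorname{Tr}\big((M^2-M)(N-M)\big).$$
Their sum is
$$\dot L=-\operatorname{Tr}(WSW^\top)-\operatorname{Tr}\big(M^{-1}(M-I)(M^3-I)\big)\le0.$$

On a sublevel set of $L$, the matrices $W$, $W_s^{-1}$ and $M$ are bounded. The least eigenvalue $\mu$ of $M$ satisfies $2\tau\dot\mu\ge\sigma_{\min}(W_s)^2/\mu^2-\mu$, so it stays away from zero. LaSalle's invariance princip therefore applies.

Where $\dot L=0$ we have $W_f=0$ and $M=I$, and invariance then forces $N=I$. Hence every solution with $\det W_s(0)\ne0$ approaches
$$\mathcal A=\{M=I,\ W_f=0,\ W_sW_s^\top=I\},$$
which is the set of minimizers of $L$.

**Step 2: small $\delta$.** The function $L$ does not depend on the input in these coordinates. For small $\beta>0$, the sets $\mathcal B_\beta=\{L\le\min L+\beta\}$ are compact neighborhoods that shrink to $\mathcal A$. Also $U\to[I,0]^\top$ uniformly as $\delta\to0$.

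We may therefore fix $\beta$ so that, for all small $\delta$, every point of $\mathcal B_{2\beta}$ has $G$ invertible and $\|H-I\|\le\gamma/10$. On this set, (6) and (7) give
$$\frac d{dt}\|X\|_F\le\Big(-\frac\gamma2+\frac\gamma{10}+1.1\kappa\Big)\|X\|_F\le-\frac\gamma4\|X\|_F.$$
By (8), it suffices to show that all solutions from the compact set $\mathcal K$ of allowed initializations eventually stay in $\mathcal B_{2\beta}$.

Suppose this fails for a sequence of inputs with $\delta\to0$. Along a subsequence, their matrices $D$ converge to a matrix covered by Step 1. For the limiting flow, the open sets of initial points with $L<\min L+\beta/2$ at time $t$ increase with $t$ and cover $\mathcal K\cup\mathcal B_\beta$. By compactness, one time $t_1>0$ works for all these points. The limiting flow also preserves $\mathcal B_\beta$.

By continuous dependence on $D$, the time-$t_1$ map of every sufficiently late system sends $\mathcal K\cup\mathcal B_\beta$ into $\mathcal B_\beta$. Its solutions from $\mathcal B_\beta$ stay in $\mathcal B_{2\beta}$ during $[0,t_1]$. Iterating, its solutions from $\mathcal K$ stay in $\mathcal B_{2\beta}$ for all $t\ge t_1$. This is a contradiction. ∎

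### Proof of Theorem 4

Set $\alpha=\delta/\gamma$ and $\beta=2\sqrt{\alpha\gamma(1-\alpha)(1-\gamma)}$. With blocks of sizes $k$, $k$ and $n-2k$, let
$$D=\begin{bmatrix}\alpha I&0&0\\-\beta I&\gamma I&0\\0&0&\gamma I\end{bmatrix},\qquad C=I-2D.$$
A triangular $2\times2$ matrix with diagonal entries $x,y\in(-1,1)$ and off-diagonal entry $z$ is a contraction exactly when $z^2\le(1-x^2)(1-y^2)$. Our choice of $\beta$ gives equality, so $\|C\|\le1$.

Let $x_j=C^\top x_{j-1}+w_j$ be stationary, with independent $w_j\sim N(0,I-C^\top C)$. This input is whitened, and $\mathbb E[x_{-j}x_0^\top]=C^j$ for $j\ge0$.

Each $2\times2$ block of $S$ has trace $\alpha+\gamma$ and determinant $\alpha\gamma(\alpha+\gamma-\alpha\gamma)$. Its eigenvalues are therefore $\alpha\gamma=\delta$ and $\alpha+\gamma-\alpha\gamma\ge\gamma$. Assumption 2.1 follows, and
$$\mathcal U=\{(u\cos\phi,\ u\sin\phi,\ 0):u\in\mathbb R^k\},\qquad \tan^2\phi=\frac{\alpha(1-\gamma)}{\gamma(1-\alpha)}\ge\rho^2.$$

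Let $\mathcal Z$ be the span of the rows of $W^{(0)}$ and the first $k$ coordinate vectors. For every $v$, the row $v(D-\gamma I)$ is supported on the first $k$ coordinates. Hence $\mathcal ZC\subseteq\mathcal Z$.

Suppose the rows of $W^{(i)}$ lie in $\mathcal Z$, and let the column $z$ be orthogonal to $\mathcal Z$. Then
$$\mathbb E\big[(W^{(i)}x_{-j})(x_0^\top z)\big]=W^{(i)}C^jz=0\qquad\text{for all }j\ge0.$$
By joint Gaussianity, $x_0^\top z$ is independent of the arguments of $g_i$. It has mean zero, so $W^{(i+1)}z=0$. By induction, every trace rule stays in $\mathcal Z$.

The projection of $\mathcal Z$ onto the last $n-k$ coordinates has dimension at most $m$ and a rotation-invariant law. Each diagonal entry of its orthogonal projector thus has mean at most $m/(n-k)$. Apply Markov's inequality to the sum of the first $k$ such entries. With the stated probability, every $v=(v_1,v_2,v_3)\in\mathcal Z$ satisfies
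$$\|v_2\|\le\lambda\|v_+\|,\qquad v_+:=(v_2,v_3).$$
For a unit vector $v\in\mathcal Z$, the bound $\beta\le2\sqrt{\alpha\gamma}$ gives
$$\Delta(v)=\alpha\|v_1\|^2+\gamma\|v_+\|^2-\beta\,v_1v_2^\top\ge(1-\lambda)\min\{\alpha,\gamma\}.$$
Its projection onto $\mathcal U$ has squared norm
$$\|v_1\cos\phi+v_2\sin\phi\|^2\le\cos^2\phi+\lambda^2\sin^2\phi.$$
Therefore $\operatorname{dist}(v,\mathcal U)^2\ge(1-\lambda^2)\sin^2\phi\ge(1-\lambda^2)\rho^2/(1+\rho^2)$. ∎

### Proof of Theorem 5

Take three independent, whitened, stationary Gaussian processes:

- a scalar $s_j$ with lag-one correlation $1-2\delta$;
- a scalar white noise $w_j$;
- a pair $(u_j,v_j)$ with lag covariance $\frac1{100}\begin{bmatrix}9&25\\-5&-14\end{bmatrix}$.

The last matrix has norm below $1/3$. Thus the pair exists, and all its features have slowness at least $1/3$. Define
$$x_j=(s_j,\ 10u_j,\ s_j+10v_j,\ w_j)^\top.$$
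The mixing is invertible, so $\delta_1=\delta$ and $\delta_2\ge1/3$, and $C_0$ does not depend on $\delta$.

The point $W=(0,0,0,\frac12)$, $M=\frac12$ is an equilibrium with output $w_j$. Its linearization splits into two blocks. The first three weights evolve by right multiplication with their lag covariance,
$$\begin{bmatrix}1-2\delta&0&1-2\delta\\0&9&25\\1-2\delta&-5&-13-2\delta\end{bmatrix}.$$
At $\delta=0$, its characteristic polynomial is
$$(z-1)(z^2+4z+8)-(z-9)=(z+1)^3.$$
Hence all its eigenvalues have negative real part for small $\delta$.

The fourth weight and $M$ have Jacobian
$$\begin{bmatrix}0&-1\\1/\tau&-3/(2\tau)\end{bmatrix},$$
which has negative trace and positive determinant. The equilibrium is therefore exponentially stable for every $\tau>0$. ∎
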